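\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,parskip}

\title{Optimal control on arbitrary finite graphs: semiconvexity, bounded variation, and long-term behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\tp}{top}

\begin{document}
\maketitle

\begin{abstract}
We study the undiscounted control of continuous-time Markov chains on a finite directed graph. The Hamiltonians are convex and non-decreasing, and we assume neither connectedness nor strict monotonicity. We prove that the second derivative of the value function with respect to the horizon is at least $-\varphi$, where $\varphi$ is nonincreasing and integrable. The first derivative therefore has bounded variation and converges. Conversely, every Lipschitz function with such a bound is, up to $o(1)$, a value function on a graph with four nodes. This determines all possible long-term behaviors of the value at a node. When the ergodic equation has a solution, the de-drifted value function converges, with a one-sided exponential rate.
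\end{abstract}

\section{Introduction}

A basic question in optimal control is how the value of a problem depends on a distant horizon. When the agent can travel between any two states, one expects the value to grow at a constant rate, the initial state and the terminal payoff contributing only a constant. Guéant and Manziuk \cite[Theorem 3]{gm} proved this for continuous-time Markov chains on finite graphs. They assume that the graph is (strongly) connected, that all edges can be used at finite cost, and that the Hamiltonians are strictly increasing. The vector $U(t)$ of values for the horizon $t$ then satisfies $U(t)=\gamma t+\xi+o(1)$, where $(\gamma,\xi)$ solves an ergodic Hamilton-Jacobi equation.

As long as the ergodic equation has a solution, the picture is fairly clear. The limit is explicit for entropic costs \cite{gueant}, and exponential estimates are available when the intensities are bounded away from zero (see \cite{cz} in the setting of mean field games). Convergence without strict monotonicity can be deduced from the bound on the periods of sup-norm nonexpansive maps (see \cite{sine}).

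Much less is known when some transitions are irreversible. The growth rate is then a vector $\chi$. With finitely many actions, Lembersky \cite{lembersky} proved that $U(t)-\chi t$ converges. With infinitely many actions, the discrete-time literature shows that the average value still converges \cite{dy,renault}, but that the optimality equations may have no solution (see \cite{schweitzer} and, recently, \cite{wa}). Finer descriptions have relied on algebraic structure, as in the expansion up to a logarithmic error of Bewley and Kohlberg \cite{bk} for finite stochastic games and the rates of \cite{bgv}.

In this paper we remove the three assumptions of \cite{gm} recalled above, and we add no regularity assumption on the costs. On any graph with $N$ nodes, for convex non-decreasing Hamiltonians, we show (Theorem \ref{main}) that there is a nonincreasing function $\varphi\ge0$ such that
\[
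\ddot U_i\ge-\varphi\ \text{ a.e.},\qquad \varphi(t)\le\frac{48N^2\omega}{t},\qquad \int_0^{+\infty}\varphi\le C_N\,\omega .
\]
Here $\omega=\max_i\dot U_i(0)-\min_i\dot U_i(0)$, and $C_N$ depends only on $N$. In particular $\dot U$ has bounded variation and converges. Nothing more can be said about the value at a node: every Lipschitz function whose second derivative is bounded below by minus a nonincreasing integrable function is a value function up to $o(1)$ (Theorem \ref{converse}). For instance, for $\alpha>0$, the behavior $\sin(t^\alpha)+o(1)$ occurs if and only if $\alpha<1/2$. To our knowledge, both theorems are new, and so is the convergence of $\dot U$ in this generality.

We also deduce that $U(t)-\chi t$ either converges or tends to infinity in norm. When the ergodic equation is solvable, it converges, and it can exceed its limit only by an exponentially small amount (Theorem \ref{ergodic}). This contains the theorem of \cite{gm} for control problems. Unlike the proof in \cite{gm}, ours needs the convexity of the Hamiltonians, which is automatic in control. Theorem \ref{main} is false without it.

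The proof of Theorem \ref{main} has two steps. (i) At a given time scale, we apply a maximum principle to the Taylor remainders of $U$. It rests on a pigeonhole argument on maximizing coordinates, a device familiar from the study of sup-norm nonexpansive maps. (ii) Across time scales, we show that the average values form an approximately self-contracted sequence for a one-sided distance. Bounded self-contracted curves in finite-dimensional normed spaces have finite length by a theorem of Stepanov and Teplitskaya \cite{st}. We obtain the one-sided version that we need by adapting an argument of Zolotov \cite{zolotov}.

Section 2 describes the problem and recalls the comparison principle. Section 3 proves the pointwise semiconvexity estimate, and Section 4 its integrated form. Section 5 contains the main results on the long-term behavior.

\section{Notation and description of the control problem}

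Let $\mathcal G$ be a directed graph with nodes $\I=\{1,\dots,N\}$. We denote by $\V(i)\subset\I\setminus\{i\}$ the possibly empty set of successors of $i$. An agent at node $i$ chooses jump intensities $\lambda\in\R_+^{\V(i)}$ and pays $L(i,\lambda)\in\R\cup\{+\infty\}$ per unit of time. For each $i$, we assume:
\begin{enumerate}
\item[(A1$'$)] $L(i,\cdot)$ is finite at some point;
\item[(A2)] $L(i,\cdot)$ is lower semi-continuous;
\item[(A3)] $L(i,\cdot)$ is bounded from below;
\item[(A4)] $L(i,\lambda)/\|\lambda\|\to+\infty$ as $\|\lambda\|\to+\infty$.
\end{enumerate}
Assumption (A1) of \cite{gm} is stronger than (A1$'$): it requires finiteness at a point whose coordinates are all positive.

Given a terminal payoff $g\in\R^N$ and a horizon $T$, the value function is
\[
u_i^T(t)=\sup_\lambda\ \E\left[-\int_t^TL\big(X_s,\lambda_s(X_s,\cdot)\big)\,ds+g_{X_T}\ \Big|\ X_t=i\right],
\]
where $X$ is the Markov chain with deterministic integrable intensities $\lambda_s(i,j)$. Set
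\[
H(i,p)=\sup_{\lambda\in\R_+^{\V(i)}}\big(\lambda\cdot p-L(i,\lambda)\big),\qquad F_i(x)=H\big(i,(x_j-x_i)_{j\in\V(i)}\big).
\]
We use \cite[Proposition 1, Theorems 1 and 2]{gm}, which rely neither on connectedness nor on the positivity in (A1). They give the property
\begin{equation}\tag{H}\label{H}
\text{each $H(i,\cdot)$ is finite, convex, and non-decreasing in each coordinate,}
\end{equation}
and the identity $u_i^T(t)=U_i(T-t)$, where $U$ is the unique solution on $\R_+$ of
\begin{equation}\label{HJ}
\dot U(t)=F(U(t)),\qquad U(0)=g .
\end{equation}
Optimal feedback controls are given by the maximizers in the definition of $H$. From now on we work with Eq.~\eqref{HJ} under assumption \eqref{H} alone. It has a unique global solution \cite[Remark 1]{gm}. Since $F$ is locally Lipschitz, so is $\dot U$.

Throughout, $\|\cdot\|$ is the sup norm and $\tp(x)=\max_ix_i$. Inequalities between vectors are coordinatewise, and real numbers are identified with constant vectors. We write
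\[
\omega=\max_iF_i(g)-\min_iF_i(g).
\]
A \emph{generator} is a matrix with non-negative off-diagonal entries and zero row sums. Let $\partial F(x)$ be the set of matrices whose $i$-th row is a subgradient of $F_i$ at $x$, for every $i$. These matrices are generators, because $F_i$ is non-decreasing in $x_j$ for $j\ne i$ and is invariant under the addition of constants. They satisfy
\begin{equation}\label{convex}
F(y)\ge F(x)+Q(y-x),\qquad \forall y\in\R^N,\ \forall Q\in\partial F(x).
\end{equation}

\begin{proposition}[Comparison principle]\label{comp}
Let $x,y,z$ be continuously differentiable curves in $\R^N$.
\begin{enumerate}[label=(\roman*)]
\item If $\dot x\le F(x)$ and $\dot y\ge F(y)$, then $\tp(x-y)$ is nonincreasing. In particular, two solutions remain at bounded distance.
\item If $\dot z(t)\le Q(t)z(t)$ for some generators $Q(t)$, then $\tp(z)$ is nonincreasing.
\item $\max_i\dot U_i$ is nonincreasing and $\min_i\dot U_i$ is non-decreasing. Hence all the numbers $\dot U_i(t)$ lie in one interval of length $\omega$.
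\end{enumerate}
\end{proposition}

\begin{proof}
A maximum of finitely many locally Lipschitz functions is locally Lipschitz. At almost every time, its derivative is that of any function attaining the maximum. If $i$ maximizes $x_i-y_i$, then $F_i(x)\le F_i(y)$. If $i$ maximizes $z_i$, then $(Qz)_i\le0$. This proves (i) and (ii). For (iii), apply (i) to $U(\cdot+h)$ and $U$ in both orders, divide by $h$, and let $h\to0$.
\end{proof}

\section{A semiconvexity estimate for the solution to the Hamilton-Jacobi equation}

In this section and the next, the Hamiltonians are also assumed to be smooth. The constants will depend only on $N$, which allows us to remove this assumption in Section 5.

For $0<h\le t$, define
\[
z(h,t)=\frac{U(t)-U(t-h)}{h}-\dot U(t)=\frac1h\int_{t-h}^t\big(\dot U(\theta)-\dot U(t)\big)d\theta,\qquad m(h,t)=\tp(z(h,t)).
\]
With $m(0,t)=0$, the function $m$ is continuous on $\{0\le h\le t\}$. We also set
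\[
\varphi(t)=\max\big(0,\tp(-\ddot U(t))\big).
\]

\begin{lemma}\label{mono}
For each $h>0$, $m(h,\cdot)$ is nonincreasing on $[h,+\infty)$. The function $\varphi$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $Q(t)$ be the Jacobian matrix of $F$ at $U(t)$. By \eqref{convex},
\[
\partial_tz(h,t)=\frac{F(U(t))-F(U(t-h))}{h}-Q(t)\dot U(t)\le Q(t)z(h,t),
\]
and Proposition \ref{comp}(ii) gives the first assertion. The second follows because $2m(h,t)/h\to\tp(-\ddot U(t))$ as $h\to0$.
\end{proof}

The next lemma compares different step sizes. It uses the finiteness of the graph.

\begin{lemma}\label{average}
Let $0<h\le t/2$. There is a random variable $Y$, taking at most three values, all in $(0,3/2]$, such that
\[
\E[Y]=1,\qquad \E[Y^2]\ge1+\frac1{4N^2},\qquad m(h,t)\le\E\big[m(Yh,t-h/2)\big].
\]
\end{lemma}

\begin{proof}
Among the $N+1$ times $t-kh/(2N)$, $0\le k\le N$, there are two, $a<b$, at which the same node $i$ attains the maximum defining $m(h,\cdot)$. Write $b=a+\varepsilon h$, with $\frac1{2N}\le\varepsilon\le\frac12$. We have the identity
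\[
(1-\varepsilon)z(h,a)+z(h,b)=(1-\varepsilon)\,z\big((1-\varepsilon)h,a\big)+(1-\varepsilon^2)\,z\big((1+\varepsilon)h,b\big)+\varepsilon^2z(\varepsilon h,b).
\]
Indeed, both sides are equal to
\[
\frac{(1-\varepsilon)\big(U(a)-U(a-h)\big)+U(b)-U(b-h)}{h}-(1-\varepsilon)\dot U(a)-\dot U(b).
\]
Let $Y$ take the values $1-\varepsilon$, $1+\varepsilon$, $\varepsilon$ with weights proportional to $1-\varepsilon$, $1-\varepsilon^2$, $\varepsilon^2$. These three numbers add up to $2-\varepsilon$.

We have $t-h/2\le a<b\le t$. By Lemma \ref{mono} and the choice of $i$, the $i$-th coordinate of the left-hand side of the identity is at least $(2-\varepsilon)m(h,t)$. That of the right-hand side is at most $(2-\varepsilon)\E[m(Yh,t-h/2)]$. Finally, a direct computation gives
\[
\E[Y]=1,\qquad \E[Y^2]=1+\frac{3\varepsilon^2(1-\varepsilon)}{2-\varepsilon}\ge1+\varepsilon^2 .\qedhere
\]
\end{proof}

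We can now bound $\varphi$ by the oscillation of $\dot U$ over the recent past.

\begin{proposition}[Semiconvexity]\label{local}
Let $A=48N^2$ and $0\le s<T$. If $\|\dot U(a)-\dot U(b)\|\le D$ for all $a,b\in[s,T]$, then
\[
\varphi(T)\le\frac{AD}{T-s}.
\]
In particular, $\varphi(t)\le A\omega/t$ for all $t>0$.
\end{proposition}

\begin{proof}
The equation is autonomous, so we may take $s=0$. We may also assume $D>0$. Let $\beta=4N^2$ and
\[
\psi(h,t)=\frac ht-\beta\frac{h^2}{t^2}\quad\text{on}\quad \mathcal D=\Big\{(h,t):0<t\le T,\ 0\le\frac ht\le\frac1{2\beta}\Big\}.
\]
We claim that $m\le6\beta D\psi$ on $\mathcal D$. Suppose instead that $\mu=\sup_{\mathcal D}(m-6\beta D\psi)>0$.

Since $\psi\ge0$ on $\mathcal D$ and $m(h,t)\to0$ uniformly as $h\to0$, the supremum is attained at a point $(h,t)$ with $h>0$. On the part of $\mathcal D$ where $h/t\ge1/(4\beta)$, we have $\psi\ge3/(16\beta)$, hence $m\le D\le6\beta D\psi$. The maximum point therefore satisfies $h/t<1/(4\beta)$.

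Let $t'=t-h/2$, and let $Y$ be given by Lemma \ref{average}. Since $t'\ge\frac{31}{32}t$ and $Y\le\frac32$, the point $(Yh,t')$ belongs to $\mathcal D$. Moreover,
\[
\E[\psi(Yh,t')]\le\frac h{t'}-(\beta+1)\frac{h^2}{t^2}=\psi(h,t)+\frac{h^2}{2tt'}-\frac{h^2}{t^2}<\psi(h,t).
\]
It follows that
\[
m(h,t)\le\E[m(Yh,t')]\le\mu+6\beta D\,\E[\psi(Yh,t')]<\mu+6\beta D\psi(h,t)=m(h,t).
\]
This contradiction proves the claim. Thus $2m(h,T)/h\le12\beta D/T$ for small $h$, and we let $h\to0$. The last assertion follows from Proposition \ref{comp}(iii).
\end{proof}

\section{Long horizons: from semiconvexity to bounded variation}

The bound $A\omega/t$ is not integrable, so it does not yet control the variation of $\dot U$. We must compare distant time scales, and we start with a lemma on finite sequences. The weighted sum and the deletion of points in its proof come from \cite[Lemma 11]{zolotov}. The argument there uses a symmetric distance, and Case 1 below compensates for the lack of symmetry.

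\begin{lemma}\label{comb}
There is a constant $B\ge1$, depending only on $N$, with the following property. Let $x_0,\dots,x_n\in\R^N$, and set $\delta(a,b)=\max(0,\tp(x_b-x_a))$ for $a\le b$. If $\delta(a,\cdot)$ is non-decreasing on $\{a,\dots,n\}$ for every $a$, then
\[
\sum_{b=1}^n\delta(b-1,b)\le B\max_{a\le b}\delta(a,b).
\]
\end{lemma}

\begin{proof}
The function $\delta$ satisfies the triangle inequality, and $\delta(a,a)=0$. Let $q=2^{N+1}+1$ and $c_a=(4q^2)^{q-1-a}$ for $1\le a<q$. Then
\[
c_{q-1}=1,\qquad c_j\ge2q^2\sum_{j<a<q}c_a,\qquad c_i\ge(q+1)c_j\ \text{ for }i<j .
\]
For a tuple of indices $p=(p_1\le\dots\le p_q)$, define
\[
R_a(p)=\sum_{a<b\le q}\delta(p_a,p_b),\qquad S(p)=\sum_{a<q}c_aR_a(p).
\]
Let $S_\nu$ be the maximum of $S$ over tuples with entries in $\{0,\dots,\nu\}$. We shall show that some maximizer satisfies $p_{q-1}=p_q=\nu$. For $\nu<n$, replacing its last entry by $\nu+1$ then gives $S_{\nu+1}\ge S_\nu+\delta(\nu,\nu+1)$. Summing over $\nu$ proves the lemma with $B=q\sum_ac_a$.

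Choose a maximizer $p$ with the largest sum of entries. Increasing $p_q$ does not decrease $S$, so $p_q=\nu$. Suppose that $p_{q-1}<\nu$. Write $\Delta_a=\delta(p_a,\nu)$, so that $R_a(p)\le q\Delta_a$.

For $1\le j<k\le q$, let $p'$ be obtained from $p$ by deleting $p_j,\dots,p_{k-1}$ and appending $k-j$ copies of $\nu$. Then $p'\ge p$ entrywise and $p'_{q-1}=\nu>p_{q-1}$. To reach a contradiction, it suffices to choose $j$ and $k$ so that $S(p')\ge S(p)$.

For $a<j$, no term of $R_a$ decreases, and the term $\delta(p_a,p_j)$ becomes $\delta(p_a,p_k)$. For $a=j$, we have
\[
R_j(p')=R_k(p)+(k-j)\Delta_k,\qquad R_j(p)\le q\,\delta(p_j,p_k)+R_k(p).
\]
The inequality uses monotonicity for the terms $b\le k$ and the triangle inequality for the terms $b>k$. For $a>j$, we use only $R_a(p')\ge0$. Altogether,
\begin{equation}\label{gain}
S(p')-S(p)\ge\sum_{a<j}c_a\big(\delta(p_a,p_k)-\delta(p_a,p_j)\big)+c_j\Big(\Delta_k-q\,\delta(p_j,p_k)-\frac1{2q}\max_{a>j}\Delta_a\Big),
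\end{equation}
and every term of the first sum is non-negative.

\emph{Case 1: $\max_{a>j}\Delta_a>2q\Delta_j$ for some $j<q$.} Take this $j$ and an index $k>j$ attaining the maximum. Then $q\,\delta(p_j,p_k)\le q\Delta_j\le\Delta_k/2$, and the right-hand side of \eqref{gain} is non-negative.

\emph{Case 2: $\max_{a>j}\Delta_a\le2q\Delta_j$ for all $j<q$.} We use the classical Erdős--Szekeres pigeonhole argument. Add to all the vectors a coordinate equal to zero, so that $\delta$ is a maximum over $N+1$ coordinates. Color each pair $a<b$ by a coordinate attaining $\delta(p_a,p_b)$, and attach to $b$ the set of colors of the pairs $(a,b)$, $a<b$. Since $q>2^{N+1}$, two indices $j<k$ receive the same set. The color of $(j,k)$ is then also the color of some pair $(i,j)$ with $i<j$, which yields
\[
\delta(p_i,p_k)\ge\delta(p_i,p_j)+\delta(p_j,p_k).
\]
We also have $\frac1{2q}\max_{a>j}\Delta_a\le\Delta_j\le\delta(p_j,p_k)+\Delta_k$. The right-hand side of \eqref{gain} is therefore at least $(c_i-(q+1)c_j)\,\delta(p_j,p_k)\ge0$.
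\end{proof}

We apply this lemma to the average values
\[
v(t)=\frac{U(t)-g}{t},\qquad t>0 .
\]
By Proposition \ref{comp}(iii), $\|v(s)-v(t)\|\le\omega$ for all $s,t>0$. Convexity gives the required monotonicity, up to an error.

\begin{lemma}\label{contract}
For $0<r<s<t$,
\[
\tp(v(s)-v(t))\le\tp(v(r)-v(t))+\frac1t\int_0^{2t}\min(\theta,s)\|\ddot U(\theta)\|d\theta+\frac1s\int_0^r\theta\|\ddot U(\theta)\|d\theta .
\]
\end{lemma}

\begin{proof}
Denote the three terms on the right by $\kappa$, $e$ and $e'$. By convexity, the curve
\[
Z(\sigma)=\Big(1-\frac rt\Big)U(\sigma)+\frac rtU(t+\sigma)
\]
satisfies $\dot Z\ge F(Z)$. Since $U(r)-Z(0)=r(v(r)-v(t))$, Proposition \ref{comp}(i) gives $U(r+\sigma)\le Z(\sigma)+r\kappa$ for all $\sigma\ge0$. For $0\le\sigma\le s$, Fubini's theorem gives
\[
\frac{U(t+\sigma)-U(\sigma)}t=v(t)+\frac1t\int_0^\sigma\int_\tau^{\tau+t}\ddot U(\theta)\,d\theta\,d\tau\le v(t)+e .
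\]
Hence $U(\sigma+r)-U(\sigma)\le r(v(t)+\kappa+e)$ for these $\sigma$. Write $s=\rho+lr$, with $l$ an integer and $0\le\rho<r$. Summing over $\sigma=\rho,\rho+r,\dots,s-r$, we obtain
\[
U(s)-U(\rho)\le(s-\rho)(v(t)+\kappa+e).
\]
For the remaining interval, the formula for the error of linear interpolation on $[0,r]$ gives
\[
U(\rho)-g=\rho v(r)-\int_0^r\Big(\min(\rho,\theta)-\frac{\rho\theta}r\Big)\ddot U(\theta)\,d\theta\le\rho(v(t)+\kappa)+se',
\]
because the kernel lies in $[0,\theta]$. Add the last two inequalities and divide by $s$.
\end{proof}

\begin{lemma}\label{lacunary}
Let $\Lambda\ge2$, and let $s_0,\dots,s_n>0$ satisfy $s_k\ge\Lambda s_{k-1}$ for $1\le k\le n$. Then
\[
\sum_{k=1}^n\|v(s_k)-v(s_{k-1})\|\le3NB\Big(\omega+\frac9\Lambda\int_0^{2s_n}\|\ddot U\|\Big).
\]
\end{lemma}

\begin{proof}
For $1\le k\le n$, let $e_k=\int_0^{2s_n}w_k(\theta)\|\ddot U(\theta)\|d\theta$, where
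\[
w_k(\theta)=\min\Big(\frac\theta{\Lambda s_k},\frac1\Lambda,\frac{2s_k}\theta\Big)+\frac\theta{\Lambda s_{k-1}}\mathbf 1_{\theta\le s_{k-1}} .
\]
If $k<l$ and $\theta\le2s_l$, then $s_l\ge\max(\Lambda s_k,\theta/2)$. Lemma \ref{contract} therefore gives
\begin{equation}\label{almost}
\tp(v(s_k)-v(s_l))\le\tp(v(s_{k-1})-v(s_l))+e_k,\qquad 1\le k<l\le n .
\end{equation}
Let us bound $\sum_kw_k(\theta)$ by geometric series, beginning with the first term of $w_k$. The indices with $s_k\ge\theta$ contribute at most $2/\Lambda$. The last index with $s_k<\theta$ contributes at most $1/\Lambda$. The earlier ones satisfy $s_k<\theta/\Lambda$ and contribute at most $4/\Lambda$. The second term of $w_k$ contributes at most $2/\Lambda$ in total. With $E_k=e_1+\dots+e_k$ and $E_0=0$, we thus have $E_n\le\frac9\Lambda\int_0^{2s_n}\|\ddot U\|$.

Set $y_k=v(s_k)-E_k$. By \eqref{almost}, $\max(0,\tp(y_k-y_l))$ is nonincreasing in $k\in\{0,\dots,l\}$; the last step holds because this quantity vanishes at $k=l$. It is also at most $\omega+E_n$. Lemma \ref{comb}, applied to $x_a=y_{n-a}$, gives
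\[
\sum_{k=1}^n\max\big(0,\tp(v(s_{k-1})-v(s_k))\big)\le\sum_{k=1}^n\max\big(0,\tp(y_{k-1}-y_k)\big)\le B(\omega+E_n).
\]
This bounds the total decrease of each sequence $(v_i(s_k))_k$. Its total variation is then at most $\omega+2B(\omega+E_n)$, and we sum over $i$.
\end{proof}

It remains to combine the estimate at one scale with the estimate across scales.

\begin{proposition}\label{integrable}
There is a constant $C_N$, depending only on $N$, such that $\int_0^{+\infty}\varphi\le C_N\,\omega$.
\end{proposition}

\begin{proof}
For $j,J\in\mathbb Z$, set
\[
I_j=[2^{j-2},2^{j+1}],\qquad \Theta_j=\max_{a,b\in I_j}\|v(a)-v(b)\|,\qquad \Sigma_J=\sum_{j\le J}2^j\varphi(2^j).
\]
The sum $\Sigma_J$ is finite because $\varphi\le\varphi(0)$. Since $\varphi$ is nonincreasing, $\int_0^{2^{J+1}}\varphi\le\Sigma_J$ and $\int_0^{2^{J+2}}\varphi\le2\Sigma_J$. Since $|\ddot U_i|\le\ddot U_i+2\varphi$, it follows that
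\begin{equation}\label{variation}
\int_0^{2^{J+2}}\|\ddot U\|\le N(\omega+4\Sigma_J).
\end{equation}

We first bound $\Sigma_J$ in terms of the numbers $\Theta_j$. Let $t=2^j$ and $h=t/(16A)\le t/4$. The function
\[
W(\theta)=U(\theta)-g-\theta v(t)=\theta\,(v(\theta)-v(t))
\]
satisfies $\|W\|\le2t\Theta_j$ and $\ddot W\ge-\varphi(t/4)$ on $I_j$. For $a\in[t/2,t]$, Taylor's formula gives
\[
\pm h\dot W(a)\le W(a\pm h)-W(a)+\frac{h^2}2\varphi(t/4)\le4t\Theta_j+\frac{h^2}2\varphi(t/4).
\]
Proposition \ref{local} thus applies on $[t/2,t]$ with $D=8t\Theta_j/h+h\varphi(t/4)$. It yields
\[
2^j\varphi(2^j)\le2AD=256A^2\Theta_j+\tfrac12\,2^{j-2}\varphi(2^{j-2}).
\]
Summing over $j\le J$, we obtain
\begin{equation}\label{sigma}
\Sigma_J\le512A^2\sum_{j\le J}\Theta_j .
\end{equation}

We now bound the right-hand side. Fix an integer $K\ge4$, and consider a progression $j_0<\dots<j_n\le J$ with step $K$. Starting from any $s_0\in I_{j_0}$, choose successively $s_k\in I_{j_k}$ with $\|v(s_k)-v(s_{k-1})\|\ge\Theta_{j_k}/2$. One of the two times realizing $\Theta_{j_k}$ is suitable. We have $s_k\ge2^{K-3}s_{k-1}$ and $2s_n\le2^{J+2}$, so Lemma \ref{lacunary} and \eqref{variation} bound $\sum_{k\ge1}\Theta_{j_k}$ independently of $n$. Adding the $K$ residue classes gives
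\[
\sum_{j\le J}\Theta_j\le6KNB\Big(\omega+72N\,2^{-K}(\omega+4\Sigma_J)\Big).
\]
Insert this into \eqref{sigma}. Since $K2^{-K}\to0$, we can choose $K$, depending only on $N$, so that the coefficient of $\Sigma_J$ on the right is at most $1/2$. Then $\Sigma_J\le C_N\,\omega$ for every $J$, and we let $J\to+\infty$.
\end{proof}

\section{Asymptotic analysis of the control problem on an arbitrary finite graph}

We no longer assume that the Hamiltonians are smooth. Our main result is the following.

\begin{theorem}\label{main}
Let $\mathcal G$ be any directed graph with $N$ nodes, assume \eqref{H}, and let $g\in\R^N$. There is a nonincreasing function $\varphi:(0,+\infty)\to\R_+$ such that
\[
\ddot U_i\ge-\varphi\ \text{ a.e. for all }i\in\I,\qquad \varphi(t)\le\frac{48N^2\omega}t,\qquad\int_0^{+\infty}\varphi\le C_N\,\omega,
\]
where $C_N$ depends only on $N$. Consequently,
\[
\int_0^{+\infty}|\ddot U_i(t)|\,dt\le(1+2C_N)\,\omega,\qquad\forall i\in\I,
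\]
and $\dot U(t)$ converges, as $t\to+\infty$, to a vector $\chi$ that does not depend on $g$.
\end{theorem}

\begin{proof}
Convolve the Hamiltonians with smooth non-negative mollifiers of shrinking compact support. This preserves \eqref{H}, and the corresponding maps $F^n$ converge to $F$ locally uniformly. The solutions $U^n$ starting from $g$ are uniformly Lipschitz by Proposition \ref{comp}(iii). By the Arzelà--Ascoli theorem and uniqueness for Eq.~\eqref{HJ}, $U^n\to U$ locally uniformly. Hence $\dot U^n\to\dot U$ locally uniformly, and $\omega_n\to\omega$.

The associated functions $\varphi_n$ are nonincreasing and satisfy Propositions \ref{local} and \ref{integrable}. By Helly's selection theorem, a subsequence converges pointwise on $(0,+\infty)$ to a nonincreasing function $\varphi$. The pointwise bound passes to the limit, and so does the integral bound by Fatou's lemma. For $0<a<b$, dominated convergence gives $\dot U_i(b)-\dot U_i(a)\ge-\int_a^b\varphi$, so $\ddot U_i\ge-\varphi$ almost everywhere.

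The bound on the variation follows from $|\ddot U_i|\le\ddot U_i+2\varphi$ and Proposition \ref{comp}(iii). Thus $\dot U$ has a limit $\chi$, which is also the limit of $U(t)/t$. It does not depend on $g$ because two solutions remain at bounded distance.
\end{proof}

\begin{remark}
Convexity cannot be dropped. Take two nodes without successors, with $H(1)=0$ and $H(2)=1$, and a third node with $H(3,p_1,p_2)=\frac12(p_1+p_2)+\frac14\sin(p_2-p_1)$. This Hamiltonian is strictly increasing. For $g=0$ we get $\dot U_3=\frac t2+\frac14\sin t-U_3$, so $\dot U_3$ has no limit. In two-player games even the average value may fail to converge \cite{vigeral}.
\end{remark}

We next show that Theorem \ref{main} describes the possible behaviors at a node exactly. They all occur as soon as connectedness alone is removed from the assumptions of \cite{gm}.

\begin{theorem}\label{converse}
For $f:\R_+\to\R$, the following statements are equivalent.
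\begin{enumerate}[label=(\alph*)]
\item There are a finite graph, Hamiltonians satisfying \eqref{H}, a payoff $g$ and a node $i$ such that $U_i(t)-f(t)\to0$ as $t\to+\infty$.
\item There is a Lipschitz function $f_0$, with locally absolutely continuous derivative, such that $f-f_0\to0$ at infinity and $\ddot f_0\ge-\varphi$ a.e., for some nonincreasing integrable $\varphi:(0,+\infty)\to\R_+$.
\item Statement (a) holds for a control problem on four nodes whose costs satisfy (A1)--(A4) and whose Hamiltonians are strictly increasing in each coordinate.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem \ref{main}. Assume (b). The function $\dot f_0(t)+\int_0^t\varphi$ is non-decreasing and bounded, so $\dot f_0$ has a limit $\ell$. Fix $K>\sup|\dot f_0|+1$.

We first build a solution that is sufficiently concave. Define
\[
k(x)=\min\big(\varepsilon,\,2\varphi(x/2)+e^{-x}\big)\ \text{ for }x>0,\qquad k(x)=\varepsilon\ \text{ for }x\le0,
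\]
with $\varepsilon>0$ small enough that $\int_0^{+\infty}k\le1$. The function $G(x)=1+\int_x^{+\infty}k$ is Lipschitz, convex and strictly decreasing on $\R$, and $1\le G\le2$ on $\R_+$. Let $y$ solve $\dot y=G(y)$ with $y(0)=0$. Then $1\le\dot y\le2$, and for almost every $t$ beyond some $t_0>0$,
\[
\ddot y(t)=-k(y(t))\,G(y(t))\le-k(2t)\le-2\varphi(t).
\]
Therefore
\[
\Phi(t)=f_0(t)-\tfrac12y(t)+Kt+\ell
\]
is convex on $[t_0,+\infty)$, with slopes in $(0,2K)$. Extend it to $\R$ by its tangent at $t_0$.

Take $\V(1)=\V(2)=\emptyset$, $\V(3)=\{1\}$, $\V(4)=\{1,2,3\}$, and
\begin{gather*}
H(1)=-K,\qquad H(2)=3K,\qquad H(3,p_1)=G(-p_1)-K,\\
H(4,p_1,p_2,p_3)=\frac{p_1+p_3}2+\Phi\Big(\frac{p_2-p_1}{4K}\Big).
\end{gather*}
These functions are convex, Lipschitz and strictly increasing in each coordinate. Let $L(i,\cdot)$ be the Legendre transform of $H(i,\cdot)$, which is a constant for $i=1,2$. It is lower semi-continuous and at least $-H(i,0)$, and its domain is a bounded subset of the non-negative orthant. It is finite at any subgradient of $H(i,\cdot)$, and such a subgradient has positive coordinates. Thus (A1)--(A4) hold, and by biconjugation the Hamiltonians of these costs are the functions above.

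For $g=0$, we find $U_1(t)=-Kt$, $U_2(t)=3Kt$ and $U_3(t)=y(t)-Kt$. For $t\ge t_0$, it follows that
\[
\dot U_4=\tfrac12y-Kt-U_4+\Phi=f_0+\ell-U_4 .
\]
The difference $e=U_4-f_0$ satisfies $\dot e=-e+\ell-\dot f_0$. Since $\ell-\dot f_0\to0$, we conclude that $e\to0$.
\end{proof}

\begin{remark}
Let $\alpha>0$ and $f(t)=\sin(t^\alpha)$. If $\alpha<1/2$, then $\ddot f=O(t^{2\alpha-2})$ at infinity and (b) holds. If $\alpha\ge1/2$, the $k$-th and $(k+1)$-th extrema of $f$ are at distance $O(k)$. The derivative of any $C^1$ function of the form $f+o(1)$ then takes successive values of alternating signs and of size at least $c/k$, for some $c>0$. It has infinite variation, so (a) fails.
\end{remark}

We finally return to the case where the value function is asymptotically affine. The ergodic equation is
\begin{equation}\label{erg}
F_i(\xi)=\gamma,\quad\forall i\in\I,\qquad\text{with }(\gamma,\xi)\in\R\times\R^N .
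\end{equation}
The use of closed classes of subgradient matrices in the proof below is inspired by the critical classes of Akian and Gaubert \cite{ag}.

\begin{theorem}\label{ergodic}
Let $\mathcal G$ be any finite directed graph, and assume \eqref{H}.
\begin{enumerate}[label=(\roman*)]
\item Either $U(t)-\chi t$ converges in $\R^N$ for every $g$, or $\|U(t)-\chi t\|\to+\infty$ for every $g$.
\item Suppose that Eq.~\eqref{erg} has a solution. Then $\chi=\gamma$, and $U(t)-\gamma t$ converges to a solution $\xi^g$ of Eq.~\eqref{erg}. There are $C,c>0$, depending on the Hamiltonians and on $g$, such that
\[
\dot U(t)\ge\gamma-Ce^{-ct}\quad\text{and}\quad U(t)\le\gamma t+\xi^g+Ce^{-ct},\qquad\forall t\ge0 .
\]
\item If, in addition, $\mathcal G$ is strongly connected and the Hamiltonians are strictly increasing in each coordinate, then $\|\dot U(t)-\gamma\|+\|U(t)-\gamma t-\xi^g\|\le Ce^{-ct}$ for some $C,c>0$.
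\end{enumerate}
\end{theorem}

\begin{proof}
(i) Two solutions remain at bounded distance. It is therefore enough to prove that $U(t)-\chi t$ converges whenever it has a cluster point $p=\lim_n(U(t_n)-\chi t_n)\in\R^N$, with $t_n\to+\infty$.

Since $F(U(t))$ is bounded and $U(t)/t\to\chi$, convexity gives, for $x\in\R^N$ and $\theta\ge0$,
\[
F(x+\theta\chi)=\lim_{t\to+\infty}F\Big(\Big(1-\frac\theta t\Big)x+\frac\theta tU(t)\Big)\le F(x).
\]
Hence $F(U(t_n)-\chi t_n+\chi t)\ge F(U(t_n))=\dot U(t_n)$ whenever $t_n\ge t$. By Theorem \ref{main}, we obtain $F(p+\chi t)\ge\chi$ for all $t$. Proposition \ref{comp}(i) shows that $\tp(p+\chi t-U(t))$ is nonincreasing. Its limit is $0$, as one sees along $(t_n)$.

Every other cluster point $p'$ thus satisfies $p\le p'$, and by symmetry $p=p'$. A continuous curve with exactly one cluster point in $\R^N$ converges to it: otherwise it would meet a small sphere around that point at arbitrarily large times.

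(ii) If $(\gamma,\xi)$ solves Eq.~\eqref{erg}, then $\gamma t+\xi$ solves $\dot x=F(x)$. So $U(t)-\gamma t$ is bounded and $\chi=\gamma$. By (i), it has a limit $\xi^g$, and $F(\xi^g)=\lim\dot U=\gamma$. For the rate, we may assume $N\ge2$.

Choose $Q(t)\in\partial F(U(t))=\partial F(U(t)-\gamma t)$. These matrices are bounded, and their cluster points at infinity belong to $\partial F(\xi^g)$. By \eqref{convex}, each coordinate of $s\mapsto F(U(s))-Q(t)U(s)$ is minimal at $s=t$. Hence $\ddot U=Q\dot U$ almost everywhere. The locally Lipschitz functions $y_i=\max(\gamma-\dot U_i,0)$ therefore satisfy
\begin{equation}\label{yineq}
\dot y_i\le\sum_{j\ne i}Q_{ij}(t)(y_j-y_i)\quad\text{a.e.}
\end{equation}
We claim that there is $c_0>0$ such that, for all large $t$,
\begin{equation}\label{leak}
\sum_{i\in\J,\ j\notin\J}Q_{ij}(t)\ge c_0\quad\text{for every nonempty }\J\subset\{i:y_i(t)>0\}.
\end{equation}
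Otherwise, extracting a subsequence, we find a nonempty set $\J$, times $t_n\to+\infty$ at which $\dot U_i(t_n)<\gamma$ for all $i\in\J$, and a generator $Q^*\in\partial F(\xi^g)$ with no transition out of $\J$. This generator has an invariant probability $\pi$ supported in $\J$. By \eqref{convex},
\[
\pi\cdot\dot U(t_n)\ge\gamma+\pi\cdot Q^*(U(t_n)-\xi^g)=\gamma,
\]
which is a contradiction.

For large $t$, \eqref{leak} excludes $\J=\I$. We can thus sort the coordinates of $y$ as $y_{(1)}\ge\dots\ge y_{(N)}=0$. For $k<N$, let $d_k=y_{(k)}-y_{(k+1)}$ and $\sigma_k=\max_{|\J|=k}\sum_{i\in\J}y_i$. Sum \eqref{yineq} over a maximizing set $\J$, to which \eqref{leak} applies if $d_k>0$. This gives, for some $C_0>0$,
\[
\dot\sigma_k\le C_0\sum_{l<k}d_l-c_0d_k\quad\text{a.e.}
\]
Let $\eta=\min(\frac12,\frac{c_0}{4C_0})$ and $V=\sum_{k<N}\eta^k\sigma_k$. Then $\eta\,y_{(1)}\le V\le Ny_{(1)}$, and
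\[
\dot V\le-\frac{c_0}2\sum_{k<N}\eta^kd_k\le-\frac{c_0}2\eta^Ny_{(1)} .
\]
So $y_{(1)}$ decays exponentially. This is the bound on $\dot U$, and integrating it from $t$ to $+\infty$ gives the bound on $U$.

(iii) Repeat the argument with $y_i=\max(\dot U_i-\gamma,0)$, which also satisfies \eqref{yineq}. Only the proof of \eqref{leak} changes. By Proposition \ref{comp}(iii), $\min_i\dot U_i\le\gamma$, so $\J\ne\I$. Every $Q^*\in\partial F(\xi^g)$ has positive entries on all edges. It is therefore irreducible and has a transition out of $\J$.
\end{proof}

\begin{remark}
The rate in (ii) is one-sided even on a connected graph. Take two nodes joined in both directions, with $L(i,\lambda)=\lambda^2/4$, so that $H(i,p)=\max(p,0)^2$. For $g=(0,-1)$, we have $U(t)=(0,-1/(1+t))$.
\end{remark}

We conclude by stating the results in terms of the control problem.

\begin{corollary}
Assume (A1$'$) and (A2)--(A4) on a finite directed graph. Then
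\[
u_i^T(t)=g_i+\chi_i(T-t)+a(T-t)-b_i(T-t),
\]
where $a$ and the $b_i$ are concave, non-decreasing and sublinear at infinity, and $\dot a$ is convex. Moreover, $\partial_Tu_i^T(t)\to\chi_i$ as $T\to+\infty$.

If the graph is strongly connected and (A1) holds, then
\[
u_i^T(t)=\gamma(T-t)+\xi_i^g-\varepsilon_i(T-t)+O\big(e^{-c(T-t)}\big),
\]
where $c>0$ and each $\varepsilon_i$ is nonincreasing with limit $0$. In this case, for fixed $t$, every limit point as $T\to+\infty$ of the optimal feedback intensities at node $i$ maximizes $\sum_{j\in\V(i)}\lambda_j(\xi_j^g-\xi_i^g)-L(i,\lambda)$.
\end{corollary}

\begin{proof}
Take $a(t)=\int_0^t\int_s^{+\infty}\varphi(\theta)\,d\theta\,ds$ and $b_i(t)=g_i+\chi_it+a(t)-U_i(t)$. By Theorem \ref{main}, both functions are concave with derivatives tending to $0$, and $\dot a$ is convex.

In the connected case, Eq.~\eqref{erg} has a solution by \cite[Proposition 5]{gm}, which does not assume strict monotonicity. Apply Theorem \ref{ergodic}(ii), and set $\varepsilon_i(t)=\int_t^{+\infty}\max(\dot U_i-\gamma,0)$. The assertion on the controls follows from $U_j-U_i\to\xi_j^g-\xi_i^g$, the continuity of $H(i,\cdot)$, and (A2).
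\end{proof}

\begin{thebibliography}{99}
\bibitem{ag} M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. \emph{Nonlinear Anal.} 52 (2003).
\bibitem{bk} T. Bewley and E. Kohlberg. The asymptotic solution of a recursion equation occurring in stochastic games. \emph{Math. Oper. Res.} 1 (1976).
\bibitem{bgv} J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. \emph{Math. Oper. Res.} 40 (2015).
\bibitem{cz} A. Cohen and E. Zell. Analysis of the finite-state ergodic master equation. arXiv:2204.05373.
\bibitem{dy} E. B. Dynkin and A. A. Yushkevich. \emph{Controlled Markov Processes}. Springer, 1979.
\bibitem{gueant} O. Guéant. Optimal control on finite graphs: a reference case. arXiv:2011.02212.
\bibitem{gm} O. Guéant and I. Manziuk. Optimal control on graphs: existence, uniqueness, and long-term behavior. arXiv:1902.08926.
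\bibitem{lembersky} M. R. Lembersky. On maximal rewards and $\varepsilon$-optimal policies in continuous time Markov decision chains. \emph{Ann. Statist.} 2 (1974).
\bibitem{renault} J. Renault. Uniform value in dynamic programming. \emph{J. Eur. Math. Soc.} 13 (2011).
\bibitem{schweitzer} P. J. Schweitzer. On undiscounted Markovian decision processes with compact action spaces. \emph{RAIRO Rech. Opér.} 19 (1985).
\bibitem{sine} R. Sine. A nonlinear Perron-Frobenius theorem. \emph{Proc. Amer. Math. Soc.} 109 (1990).
\bibitem{st} E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.} 96 (2017).
\bibitem{vigeral} G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.} 3 (2013).
\bibitem{wa} Y. Wang and G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792.
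\bibitem{zolotov} V. Zolotov. Sets with small angles in self-contracted curves. arXiv:1804.00234.
\end{thebibliography}

\end{document}
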